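# A Kadison–Singer Theorem for All Windows, with Applications to Kernel Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling by ridge leverage scores (RLS) gives kernel dictionaries that are accurate at every time step and at every node of a merge tree, at the price of a logarithmic oversampling factor. The Kadison–Singer theorem removes that factor, but only for a single sum. We prove that it holds for all partial sums at once. For any sequence of real vectors $v_1,\dots,v_n$, there are signs $x_i$ such that
$$\Big\|\sum_{i=s}^t x_iv_iv_i^\top\Big\|\le C\,\Big\|\sum_{i=1}^n (v_iv_i^\top)^2\Big\|^{1/2}\qquad\text{for all } s\le t,$$
where $C$ is an absolute constant. This is optimal up to the value of $C$. We also prove a version with time-varying normalization, and a version for axis-parallel boxes in $\mathbb R^k$ with a constant exponential in $k$. As a consequence, sampling by online RLS with prescribed importance weights can be made $\varepsilon$-accurate on all prefixes and all nodes of a given merge tree, with probability one and oversampling $O(1/\varepsilon^2)$. The results are existence theorems, and sampled points are not thinned again later. The signs depend on the whole sequence, and we show that no online signing rule has a comparable guarantee.

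## 1 Introduction

Kernel methods are hard to scale because the kernel matrix of $n$ points has $n^2$ entries. A standard remedy is to keep a small weighted subset of the points, called a dictionary. Alaoui and Mahoney [1] showed that sampling by RLS gives an accurate dictionary whose size is the effective dimension times $O(\log n/\varepsilon^2)$. Calandriello, Lazaric and Valko [2] obtained the same size in one pass with SQUEAK, and on an arbitrary merge tree with DISQUEAK. Their guarantee holds at every intermediate step. Its proof uses the matrix Freedman inequality [3], and the logarithm in that inequality cannot be avoided under independent sampling.

Two ways to remove the logarithm are known. The barrier method of Batson, Spielman and Srivastava [4] extends to all prefixes of a sequence [5], but it must be free to choose the weights. It therefore cannot enforce given sampling probabilities or split a dataset into equally weighted parts. The solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [6], through Weaver's formulation [7], does allow prescribed weights. Kyng, Luh and Song [8] sharpened it to a bound by the matrix standard deviation. These theorems control the final sum and say nothing about its prefixes.

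Passing from one sum to all prefixes is a classical difficulty in discrepancy theory [9], and the usual dyadic decomposition of time loses logarithmic factors. For matrices there is a further obstacle: different directions accumulate variance at different times, and the matrices describing those directions do not commute.

In this paper we prove a Kadison–Singer theorem for all windows of a sequence. To our knowledge, no bound independent of both the dimension and the length was known, even for prefixes.

First, we reduce the windows to a sequence of ordinary signing problems whose variances decrease geometrically. The reduction replaces the sharp end of a window by solutions of a linear differential equation, which damps each direction at its own rate.

Second, we solve these problems with one common signing, using a variant of the reserve method of Kathuria [10]. The result has the form of Freedman's inequality without the logarithm (Theorem 1), and the reduction can be iterated to treat boxes (Theorem 2).

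Third, we derive dictionaries with exact inclusion probabilities, and partitions of a dataset among machines, that are accurate on many sub-datasets at once (Theorem 3).

The proofs are self-contained.

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. For symmetric matrices, $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. A *window* is a set $[s,t]=\{s,\dots,t\}\subseteq[n]$. The *variance* of a family of vectors $(v_i)_{i\in[n]}$ is $\big\|\sum_i\|v_i\|^2v_iv_i^\top\big\|$. Constants are not optimized.

**Kernel.** A positive definite kernel maps the data to feature vectors $\phi_1,\dots,\phi_n$, which we assume nonzero. We work in their span. For $S\subseteq[n]$, let $K_S$ be the kernel matrix of $S$ and let $A_S=\sum_{i\in S}\phi_i\phi_i^\top$. The regularization $\gamma>0$ is fixed.

**Dictionaries.** A dictionary is a vector of weights $w_i\ge0$, and its size is the number of nonzero weights. We write $\widetilde A_S=\sum_{i\in S}w_i\phi_i\phi_i^\top$. The following is the accuracy notion of [2], applied to a subset.

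**Definition 1.** A dictionary is *$\varepsilon$-accurate on $S$* if $\pm(\widetilde A_S-A_S)\preceq\varepsilon(A_S+\gamma I)$.

**Ridge leverage scores.** Suppose that $[n]$ is divided into consecutive blocks, called *leaves*, and let $b(i)$ be the first index in the leaf of $i$. A stream has a single leaf. For a merge tree, we list the leaves from left to right, so that every node is a window starting at the first point of a leaf.

**Definition 2.** The *RLS* and the *online RLS* of point $i$ are
$$\tau_i=\phi_i^\top(A_{[n]}+\gamma I)^{-1}\phi_i,\qquad \tau_i^{\rm on}=\phi_i^\top(A_{[b(i),i]}+\gamma I)^{-1}\phi_i .$$
The *effective dimension* is $d_{\rm eff}(\gamma)=\sum_i\tau_i$.

**Signings.** Halving a dataset amounts to choosing signs $x_i$ and using the weights $1+x_i$. For one sum, the known result is the following.

**Proposition 1** ([8]). *A family of variance at most $\sigma^2$ has signs with $\|\sum_{i=1}^nx_iv_iv_i^\top\|\le4\sigma$.*

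## 3 Sequential Signing

Let $v_1,\dots,v_n\in\mathbb R^D$. The error at time $i$ is measured against a positive definite matrix $B_i$. Let $R_1,\dots,R_{n-1}$ be symmetric matrices with $\pm(B_{i+1}-B_i)\preceq R_i$, and define
$$\nu_i=v_i^\top B_i^{-1}v_i,\qquad W_{s,t}=B_t+\sum_{i=s}^{t-1}R_i+\sum_{i=s}^t\nu_i\,v_iv_i^\top . \tag{1}$$
The last sum is the variance accumulated inside the window. If the $B_i$ are nondecreasing, we can take $R_i=B_{i+1}-B_i$, and the first two terms then add up to at most $2B_t$.

The first lemma replaces all windows by full sums.

**Lemma 1.** *For each integer $m\ge0$ there is a family $(a_{m,i})_{i\in[n]}$ in a finite-dimensional space, of variance at most $2\cdot4^{-m}$, such that for all $x\in\mathbb R^n$ and all $s\le t$,*
$$\pm\sum_{i=s}^tx_iv_iv_i^\top\preceq 26\,\Big(\sum_{m\ge0}\Big\|\sum_{i=1}^nx_i\,a_{m,i}a_{m,i}^\top\Big\|\Big)\,W_{s,t}.$$

For this series to converge, each family must be balanced at its own scale. The second lemma does so with a single signing.

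**Lemma 2.** *Consider countably many families $(a_{m,i})_{i\in[n]}$, where family $m$ has variance at most $\sigma_m^2>0$. Let $\theta_m>0$ satisfy $\sum_m\theta_m\le1$. There is $x\in\{\pm1\}^n$ such that*
$$\Big\|\sum_{i=1}^nx_i\,a_{m,i}a_{m,i}^\top\Big\|\le\frac{70\,\sigma_m}{\sqrt{\theta_m}}\qquad\text{for all }m .$$

The lemmas are proved in Appendices A and B. Together they give the main result.

**Theorem 1.** *Let $c_0=13000$. For any $v_i$, $B_i$ and $R_i$ as above, there is $x\in\{\pm1\}^n$ such that*
$$\pm\sum_{i=s}^tx_iv_iv_i^\top\preceq c_0\,W_{s,t}\qquad\text{for all }1\le s\le t\le n .$$

*Proof.* Apply Lemma 2 to the families of Lemma 1 with $\theta_m=2^{-m-1}$. The $m$-th norm is at most $140\cdot2^{-m/2}$, and $26\cdot140/(1-2^{-1/2})<c_0$. ∎

The theorem places no bound on the total variance of the sequence. Each window pays only for what happens inside it.

**Corollary 1.** *A family of variance at most $\sigma^2$ has signs with*
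$$\max_{s\le t}\Big\|\sum_{i=s}^tx_iv_iv_i^\top\Big\|\le2c_0\sigma .$$
*In particular, if $\|v_i\|^2\le\delta$ and $\sum_iv_iv_i^\top\preceq I$, the bound is $2c_0\sqrt\delta$.*

*Proof.* We may assume $\sigma>0$. Take $B_i=\sigma I$ and $R_i=0$, so that $W_{s,t}\preceq2\sigma I$. ∎

The families produced by Lemma 1 are again families of vectors indexed by $[n]$. The lemma can therefore be applied to them with a different ordering, which gives a multiparameter version.

**Theorem 2.** *Let $(v_i)_{i\in[n]}$ have variance at most $\sigma^2$, and let $z_1,\dots,z_n\in\mathbb R^k$. There are signs such that, for every axis-parallel box $Q\subseteq\mathbb R^k$,*
$$\Big\|\sum_{i:\,z_i\in Q}x_iv_iv_i^\top\Big\|\le70\cdot360^k\,\sigma .$$

The next proposition shows that the rate in Corollary 1 is optimal, and that the signs must depend on future vectors.

**Proposition 2.** *Let $\delta=1/\Delta$ for an integer $\Delta\ge1$. Call a sequence admissible if $\|v_i\|^2\le\delta$ and $\sum_iv_iv_i^\top\preceq I$.*

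1. *Some admissible sequence has $\|\sum_ix_iv_iv_i^\top\|\ge\sqrt\delta/2$ for all signs.*
2. *For every randomized rule that chooses $x_t$ after seeing only $v_1,\dots,v_t$, some fixed admissible sequence has $\|\sum_ix_iv_iv_i^\top\|\ge1/2$ with probability at least $1/2$. Its dimension depends only on $\Delta$.*

Theorem 2 and Proposition 2 are proved in Appendix C.

## 4 Distributed RLS Sampling

We pass from signs to dictionaries by repeated halving, as is customary for the Kadison–Singer theorem [11]. Fix probabilities $p_i\in\{1,\frac12,\frac14,\dots\}$ and a number $N=2^h$ with $Np_i\ge1$ for all $i$.

> **Construction 1.** Start from the single dictionary $w=(1,\dots,1)$. For $l=h,h-1,\dots,1$, replace each current dictionary $w$ by two dictionaries:
>
> 1. Call $i$ *active* if $w_i>0$ and $p_i\le2^{-l}$.
> 2. Choose signs for the active vectors $\sqrt{w_i}\,\phi_i$, using Theorem 1 or Theorem 2.
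> 3. Give each active point weight $(1+x_i)w_i$ in the first dictionary and $(1-x_i)w_i$ in the second. Copy all other weights to both.

**Theorem 3.** *Let $0<\varepsilon\le1$. Construction 1 produces $N$ dictionaries, and point $i$ belongs to exactly $Np_i$ of them, always with weight $1/p_i$. In each of the following cases, the signs can be chosen so that all $N$ dictionaries have the stated property.*

*(a) If $p_i\ge\min\{1,q\tau_i^{\rm on}\}$ for all $i$, with $q=(10c_0/\varepsilon)^2$, each dictionary is $\varepsilon$-accurate on every window that starts at the first point of a leaf.*

*(b) Let the points have attributes $z_i\in\mathbb R^k$. If $p_i\ge\min\{1,q\tau_i\}$ for all $i$, with $q=(240\cdot360^k/\varepsilon)^2$, each dictionary satisfies*
$$\pm(\widetilde A_S-A_S)\preceq\varepsilon(A_{[n]}+\gamma I)$$
*for every set $S=\{i:z_i\in Q\}$ with $Q$ an axis-parallel box.*

The proof is in Appendix C. A uniformly random choice among the $N$ dictionaries contains point $i$ with probability exactly $p_i$. It is thus unbiased, and it is accurate with probability one.

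Its expected size is $\sum_ip_i$, so at least one of the dictionaries is that small. With the smallest admissible probabilities, this size is at most $2q\,d_{\rm eff}(\gamma)$ in case (b). In case (a) it is at most
$$2q\sum_{\text{leaves }L}\log\det(I+K_L/\gamma),$$
because $\tau_i^{\rm on}\le-\log(1-\tau_i^{\rm on})$ and the right-hand sides telescope within a leaf.

Case (a) covers every prefix and every node of the merge tree, each relative to its own kernel matrix. Case (b) measures the error against the full dataset, and for fixed $k$ it needs only $O(d_{\rm eff}(\gamma)/\varepsilon^2)$ points.

## 5 Applications

**Partitioning a dataset among machines.** When all probabilities equal $1/N$, the dictionaries of Theorem 3 form a partition.

**Corollary 2.** *Suppose that $\|\phi_i\|\le1$ for all $i$, and let $0<\varepsilon\le1$. Let $N$ be a power of two with $N\le\gamma\varepsilon^2/(10c_0)^2$. The data can be partitioned into $N$ parts such that each part, with uniform weight $N$, is $\varepsilon$-accurate on every window.*

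*Proof.* Make each point its own leaf, so that $\tau_i^{\rm on}\le1/\gamma$. Apply Theorem 3(a) with $p_i=1/N$. ∎

The admissible number of machines depends on neither $n$ nor the dimension of the feature space.

**Nyström approximation.** Let a dictionary be $\varepsilon$-accurate on $S$ with $\varepsilon<1$, and put $\Omega=\operatorname{Diag}(\sqrt{w_i})_{i\in S}$. As shown in [2], the matrix $\widetilde K_S=K_S\Omega(\Omega K_S\Omega+\gamma I)^{-1}\Omega K_S$ satisfies
$$\widetilde K_S\preceq K_S\preceq\widetilde K_S+\frac{\gamma}{1-\varepsilon}I .$$
In Corollary 2, the points on any one machine therefore serve as landmarks for every window.

**Graphs that change over time.** Signings of small spectral norm are the tool for building expanders by 2-lifts [12, 13]. One signing can serve all snapshots of an edge sequence.

**Corollary 3.** *For any finite sequence of edges without loops and any $\Delta\ge1$, there are edge signs such that every window of maximum degree at most $\Delta$ has a signed adjacency matrix of norm at most $8c_0\sqrt\Delta$.*

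*Proof.* Orient the edges, and represent $(a,b)$ by $v=(e_a,e_b)\in\mathbb R^V\oplus\mathbb R^V$. On such a window, $\sum vv^\top\preceq2\Delta I$. Theorem 1 with $B_i=2\sqrt\Delta\,I$ and $R_i=0$ bounds the signed sum by $4c_0\sqrt\Delta$. The signed adjacency matrix is the sum of its two off-diagonal blocks. ∎

## 6 Discussion

| Method | Oversampling | Weights | Sets controlled | One pass |
|---|---|---|---|---|
| SQUEAK, DISQUEAK [2] | $\log n/\varepsilon^2$ | from RLS estimates | prefixes, tree nodes | yes |
| Online barrier method [5] | $1/\varepsilon^2$ | chosen by the method | prefixes | yes |
| Kadison–Singer with halving [6, 11] | $1/\varepsilon^2$ | prescribed | full dataset | no |
| Theorem 3(a) | $1/\varepsilon^2$ | prescribed | prefixes, tree nodes | no |

*Table 1. The oversampling factor multiplies the sum of the online RLS in rows 2 and 4, and the effective dimension in rows 1 and 3.*

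**Comparison with previous work.** Corollary 1 contains the signing theorems of [6, 8] for real vectors, up to the constant.

The idea behind Lemma 2 is to pay for a move of the fractional signs out of a variance reserve. It is due to Kathuria [10], who used it for the matrix Spencer problem, Weaver's problem and a higher-rank version of the latter. Our variant keeps a separate reserve for each family. It finds a direction by counting dimensions, as in other discrepancy walks [14].

The main new ingredient is Lemma 1. It combines chaining with a matrix form of the elementary inequality $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2$.

**Limitations and future developments.** Construction 1 does not replace SQUEAK as an algorithm. It uses the whole dataset, and we prove no bound on its running time.

Theorem 3 also gives each point a single sampling probability, while SQUEAK lowers that probability over time. This is why the size in case (a) involves a log-determinant. We do not know whether repeated thinning on SQUEAK's schedule always admits an accurate outcome with oversampling $O(1/\varepsilon^2)$.

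It also remains open whether Theorem 2 extends from boxes to all set systems of bounded VC dimension.

## A Proof of Lemma 1

**Step 1: continuous time.** Let $T=2n-1$. Define matrix functions $B(r)$ and $M(r)$ on $[0,T]$ as follows.

- On $J_i=[2i-2,2i-1]$, put $B(r)=B_i$ and $M(r)=\nu_iv_iv_i^\top$.
- On $(2i-1,2i)$, let $B(r)$ move linearly from $B_i$ to $B_{i+1}$, and put $M(r)=R_i$.

Then $B\succ0$, $M\succeq0$, and $\pm B'\preceq M$ almost everywhere.

A *path* is a pair $Y=(y,h)$, where $h\in L^2([0,T];\mathbb R^D)$ and $y$ is an absolutely continuous solution of $By'=M^{1/2}h$. For $\kappa=4^m$, define
$$\|Y\|_m^2=y(0)^\top B(0)y(0)+\kappa\int_0^Ty^\top My+\frac1\kappa\int_0^T\|h\|^2 .$$
A path depends linearly and continuously on $(y(0),h)$. Hence this norm makes the paths a Hilbert space $\mathcal H_m$.

Almost everywhere,
$$(y^\top By)'=y^\top B'y+2y^\top M^{1/2}h\le(1+\kappa)\,y^\top My+\|h\|^2/\kappa .$$
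Since $\kappa\ge1$, integration gives
$$y(r)^\top B(r)y(r)\le2\|Y\|_m^2\qquad\text{for all }r. \tag{2}$$

**Step 2: the families.** Let $\ell_i(Y)=\int_{J_i}v_i^\top y(r)\,dr$. By Cauchy–Schwarz and (2), $\ell_i(Y)^2\le2\nu_i\|Y\|_m^2$. So $\ell_i$ is represented by a vector $a_{m,i}\in\mathcal H_m$ with $\|a_{m,i}\|_m^2\le2\nu_i$. By Jensen's inequality,
$$\sum_i\nu_i\,\ell_i(Y)^2\le\int_0^Ty^\top My\le4^{-m}\|Y\|_m^2 .$$
The family $(a_{m,i})_i$ therefore has variance at most $2\cdot4^{-m}$. We regard it as a family in its finite-dimensional span.

Fix $x\in\mathbb R^n$. Put $G(Y)=\sum_ix_i\ell_i(Y)^2$ and $\eta_m=\|\sum_ix_ia_{m,i}a_{m,i}^\top\|$. For every path and every $m$,
$$|G(Y)|\le\eta_m\|Y\|_m^2 . \tag{3}$$

**Step 3: tails.** Fix $z\in\mathbb R^D$ and an integer $r\in[0,T]$, and let $\beta=z^\top B(r)z$. For $\kappa\ge1$, define two solutions with value $z$ at time $r$.

- The *right tail of rate $\kappa$* solves $By'=-\kappa My$ on $[r,T]$, with $h=-\kappa M^{1/2}y$.
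- The *left tail of rate $\kappa$* solves $By'=\kappa My$ on $[0,r]$, with $h=\kappa M^{1/2}y$.

On the right tail, $(y^\top By)'\le(1-2\kappa)y^\top My\le-\kappa\,y^\top My$. On the left tail, in the same way, $(y^\top By)'\ge\kappa\,y^\top My$. Also $\|h\|^2=\kappa^2y^\top My$ on both. Thus each tail satisfies
$$y^\top By\le\beta,\qquad\int y^\top My\le\beta/\kappa,\qquad\int\|h\|^2\le\kappa\beta . \tag{4}$$

Every $J_i$ lies on one side of $r$. Let $G_m^-(r)$ be the sum of $x_i\ell_i^2$ over the $J_i\subseteq[0,r]$, evaluated on the left tail of rate $4^m$. Define $G_m^+(r)$ in the same way from the right tail.

By (4), $\nu_i\ell_i^2\le4^{-m}\beta$ on these tails, and $\ell_i=0$ when $\nu_i=0$. Hence $G_m^\pm(r)\to0$ as $m\to\infty$.

**Step 4: telescoping.** Let $Y_{j,m}$ be the path obtained by joining the left tail of rate $4^j$ to the right tail of rate $4^m$. Then $G(Y_{j,m})=G_j^-(r)+G_m^+(r)$. For $m\ge1$, it follows that
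$$G_{m-1}^-(r)-G_m^-(r)=G(Y_{m-1,m})-G(Y_{m,m}).$$

We bound both paths in the norm of $\mathcal H_m$, using (4). The term at time $0$ contributes at most $\beta$. A tail of rate $4^m$ contributes at most $2\beta$, and a tail of rate $4^{m-1}$ at most $4\beta+\beta/4$. Therefore
$$\|Y_{m-1,m}\|_m^2+\|Y_{m,m}\|_m^2\le7.25\beta+5\beta\le13\beta .$$
Apply (3) and sum over $m\ge1$. The same argument works with left and right exchanged, so
$$|G_0^\pm(r)|\le13\,z^\top B(r)z\sum_{m\ge1}\eta_m . \tag{5}$$

**Step 5: the window.** Fix $s\le t$. Let $r_-=2s-2$, $r_+=2t-1$ and $W=z^\top W_{s,t}z$. Both $z^\top B(r_-)z$ and $z^\top B(r_+)z$ are at most $W$, because $B_s\preceq B_t+\sum_{i=s}^{t-1}R_i$.

Let $Y$ be the path that equals $z$ on $[r_-,r_+]$, with $h=0$ there, and that has tails of rate $1$ on both sides. For $i\in[s,t]$ we have $\ell_i(Y)=v_i^\top z$. Hence
$$\sum_{i=s}^tx_i(v_i^\top z)^2=G(Y)-G_0^-(r_-)-G_0^+(r_+).$$

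In $\|Y\|_0^2$, the term at time $0$ and the constant part each contribute at most $W$, and each tail contributes at most $2W$. So $\|Y\|_0^2\le6W$. By (3) and (5),
$$\Big|\sum_{i=s}^tx_i(v_i^\top z)^2\Big|\le6W\eta_0+26W\sum_{m\ge1}\eta_m .$$
The families do not depend on $x$, $z$, $s$ or $t$, and the lemma follows. ∎

## B Proof of Lemma 2

**Step 1: reduction to a one-sided bound.** It is enough to treat finitely many families. Indeed, there are finitely many signings, so one of them works for infinitely many initial segments of the list.

A *term* is a triple $e=(i,m,\omega)$ with $\omega\in\{\pm1\}$ and $a_{m,i}\neq0$. We write $i(e)$ and $\omega_e$ for its first and last entries. Form the orthogonal sum of two copies of the space of each family, indexed by $(m,\omega)$. Let $a_e$ be the vector $(70\sigma_m/\sqrt{\theta_m})^{-1/2}a_{m,i}$ placed in copy $(m,\omega)$, and let $c_e=800/\theta_m$. Then
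$$\sum_{e:\,i(e)=i}\frac1{c_e}\le\frac1{400}\quad\text{for all }i,\qquad\sum_ec_e\|a_e\|^2a_ea_e^\top\preceq\frac{800}{4900}I\preceq\frac16I . \tag{6}$$
It suffices to find signs with $\sum_e\omega_ex_{i(e)}a_ea_e^\top\preceq I$.

**Step 2: a potential.** For $x\in[-1,1]^n$ and numbers $u_e\in[-1,1]$ with $\sum_eu_ea_ea_e^\top\prec I$, define
$$Z=\Big(I-\sum_eu_ea_ea_e^\top\Big)^{-1},\qquad Z_{ef}=a_e^\top Za_f,\qquad F_e=Z_{ee}>0,$$
$$\psi_e=\sqrt{1-\omega_ex_{i(e)}},\qquad g_e=u_e-\omega_ex_{i(e)}-c_e\psi_eF_e .$$
The quantity $c_e\psi_eF_e$ is the reserve of term $e$.

A *state* is such a pair $(x,u)$ together with a set $E$ of *live* terms, subject to two conditions:

- If $e\in E$, then $g_e>0$.
- If $e\notin E$, then either $u_e=1$, or $|x_{i(e)}|=1$ and $u_e=\omega_ex_{i(e)}$.

The potential of a state is
$$\Phi=\operatorname{Tr}Z+\sum_{e\in E}\frac1{g_e}.$$

A state exists. Take $x=0$, $u_e=\min\{1,3c_e\|a_e\|^2\}$ and $E=\{e:u_e<1\}$. By (6), $Z\preceq2I$, so $g_e\ge c_e\|a_e\|^2>0$ on $E$.

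The bound $\Phi\le\Phi_0$ forces $Z^{-1}\succeq I/\Phi_0$, and $g_e\ge1/\Phi_0$ on $E$. For each of the finitely many sets $E$, the sublevel sets of $\Phi$ are therefore compact. Choose a state that minimizes $\Phi$.

If $E=\emptyset$, round the fractional coordinates of $x$ arbitrarily. Then $\omega_ex_{i(e)}\le u_e$ for every term, and we are done. We now assume $E\neq\emptyset$ and derive a contradiction.

A live term cannot have $u_e=1$, since removing it from $E$ would lower $\Phi$. Nor can it have $|x_{i(e)}|=1$. In that case we could lower $u_e$ to $\omega_ex_{i(e)}$ and remove the term from $E$. This decreases $Z$ and does not decrease any other $g_f$, so it also lowers $\Phi$.

Thus every live term satisfies $|x_{i(e)}|<1$ and
$$-1<\omega_ex_{i(e)}+c_e\psi_eF_e<u_e<1 .$$
In particular,
$$0<c_eF_e<\psi_e\le\sqrt2\qquad(e\in E). \tag{7}$$
Let $\mathcal A=\{i(e):e\in E\}$. The chosen state is an interior local minimum of the smooth function $\Phi$ of the variables $(x_i)_{i\in\mathcal A}$ and $(u_e)_{e\in E}$. From now on, sums over terms range over $E$.

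**Step 3: derivatives.** Put
$$\mu_e=g_e^{-2},\qquad\pi_e=\mu_ec_e\psi_e,\qquad\rho=Z\Big(I+\sum_e\pi_ea_ea_e^\top\Big)Z .$$
Stationarity in $u_e$ gives
$$\mu_e=a_e^\top\rho\,a_e\ge\sum_f\pi_fZ_{ef}^2 . \tag{8}$$

Consider a direction $(\xi,y)\in\mathbb R^{\mathcal A}\times\mathbb R^E$ in the variables $(x,u)$, and abbreviate $\xi_e=\xi_{i(e)}$. With $Y=\sum_ey_ea_ea_e^\top$, the derivatives in this direction are
$$\dot Z=ZYZ,\qquad\ddot Z=2ZYZYZ,\qquad\dot F_e=\sum_fZ_{ef}^2y_f,$$
$$\dot\psi_e=-\frac{\omega_e\xi_e}{2\psi_e},\qquad\ddot\psi_e=-\frac{\xi_e^2}{4\psi_e^3}.$$

Let $\mathcal T$ be the subspace of directions with $\dot g_e=0$ for all $e\in E$. Its dimension is at least $|\mathcal A|$, and its equations are
$$y_e=\omega_e\Big(1-\frac{c_eF_e}{2\psi_e}\Big)\xi_e+c_e\psi_e\dot F_e . \tag{9}$$
On $\mathcal T$ we have $\ddot\Phi=\operatorname{Tr}\ddot Z-\sum_e\mu_e\ddot g_e$, that is,
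$$\ddot\Phi=2\operatorname{Tr}(\rho YZY)-\sum_e\mu_ec_e\Big(\frac{F_e\xi_e^2}{4\psi_e^3}+\frac{\omega_e\xi_e\dot F_e}{\psi_e}\Big).$$
The arithmetic–geometric mean inequality gives
$$\frac{|\xi_e\dot F_e|}{\psi_e}\le\frac{F_e\xi_e^2}{8\psi_e^3}+\frac{2\psi_e\dot F_e^2}{F_e}.$$

On $\mathbb R^E$, define a norm and a positive semidefinite quadratic form by
$$\|y\|_*^2=\sum_ec_e\mu_eF_e\,y_e^2,\qquad P(y)=2\operatorname{Tr}(\rho YZY)+2\sum_e\frac{\pi_e\dot F_e^2}{F_e}.$$
We write $\|\xi\|_*$ for the norm of $(\xi_e)_{e\in E}$, which vanishes only when $\xi=0$. Since $\psi_e^3<3$, on $\mathcal T$ we obtain
$$\ddot\Phi\le P(y)-\tfrac1{24}\|\xi\|_*^2 . \tag{10}$$

**Step 4: a direction of negative curvature.** By (8) and $Z_{ef}^2\le F_eF_f$, the $e$-th diagonal entry of $P$ satisfies
$$2\mu_eF_e+2\sum_f\frac{\pi_fZ_{ef}^4}{F_f}\le4\mu_eF_e .$$
By (6), the trace of $P$ relative to $\|\cdot\|_*$ is then at most
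$$\sum_e\frac4{c_e}\le\frac{|\mathcal A|}{100}.$$

So fewer than $|\mathcal A|$ eigenvalues of $P$ exceed $1/100$. Since $\dim\mathcal T\ge|\mathcal A|$, some nonzero $(\xi,y)\in\mathcal T$ has $y$ orthogonal to all the corresponding eigenvectors. For this direction,
$$P(y)\le\tfrac1{100}\|y\|_*^2 .$$

By (7), $c_e^2\psi_eF_e^2<\psi_e^3<3$. The last summand in (9) therefore satisfies
$$\big\|(c_e\psi_e\dot F_e)_e\big\|_*^2=\sum_ec_e^2\psi_eF_e^2\cdot\frac{\pi_e\dot F_e^2}{F_e}\le\tfrac32P(y)\le\tfrac14\|y\|_*^2 .$$
Again by (7), the coefficient of $\xi_e$ in (9) has absolute value at most one. Hence $\|y\|_*\le\|\xi\|_*+\frac12\|y\|_*$, that is, $\|y\|_*\le2\|\xi\|_*$.

In particular $\xi\neq0$, and (10) gives
$$\ddot\Phi\le\big(\tfrac1{25}-\tfrac1{24}\big)\|\xi\|_*^2<0 .$$
This contradicts minimality. ∎

## C Remaining Proofs

### C.1 Proof of Theorem 2

We may assume $\sigma>0$. Fix any ordering of $[n]$. Apply Lemma 1 with $B_i=\sigma I$ and $R_i=0$, and multiply the resulting vectors by $\sqrt{52\sigma}$. This gives families of variance at most $(74\cdot2^{-m}\sigma)^2$ such that
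$$\Big\|\sum_{i\in S}x_iv_iv_i^\top\Big\|\le\sum_{m\ge0}\Big\|\sum_{i=1}^nx_ia_{m,i}a_{m,i}^\top\Big\| \tag{11}$$
for every $x\in\mathbb R^n$ and every window $S$ of that ordering.

Sort the points by each of their $k$ coordinates. A box selects a set $S_1\cap\dots\cap S_k$, where $S_j$ is empty or is a window of the $j$-th ordering.

Apply (11) for the first ordering, with $x_i$ replaced by $x_i\mathbf 1\{i\in S_2\cap\dots\cap S_k\}$. Apply it to each resulting family for the second ordering, and continue in the same way. We obtain families indexed by $\mathbf m\in\{0,1,\dots\}^k$, none of which depends on the box. With $|\mathbf m|=\sum_jm_j$, their variances are at most $(74^k2^{-|\mathbf m|}\sigma)^2$. The norms of their full signed sums add up to an upper bound for every box.

Lemma 2 with $\theta_{\mathbf m}=2^{-|\mathbf m|-k}$ bounds this total by
$$70\,\sigma\Big(\frac{74\sqrt2}{1-2^{-1/2}}\Big)^k\le70\cdot360^k\sigma .\qquad∎$$

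### C.2 Proof of Theorem 3

Point $i$ is copied to both children during the first $h-\log_2(1/p_i)$ stages. In each later stage, it passes to exactly one child and its weight doubles. It therefore ends in $Np_i$ dictionaries, with weight $1/p_i$.

At the start of stage $l$, an active point has weight $2^{-l}/p_i$, and $p_i<1$. Put $\delta_l=2^{-l}/q$. Every active point then satisfies $w_i\tau_i^{\rm on}\le\delta_l$ in case (a), and $w_i\tau_i\le\delta_l$ in case (b). Let $v_i=\sqrt{w_i}\phi_i$ for active points and $v_i=0$ for the others. The two children change $\widetilde A_S$ by $\pm\sum_{i\in S}x_iv_iv_i^\top$.

**Case (a).** Let $\bar B_i=A_{[b(i),i]}+\gamma I$, and let
$$\bar R_i=\begin{cases}\phi_{i+1}\phi_{i+1}^\top+A_{[b(i),i]}&\text{if $i$ is the last point of a leaf,}\\ \phi_{i+1}\phi_{i+1}^\top&\text{otherwise.}\end{cases}$$
Then $\pm(\bar B_{i+1}-\bar B_i)\preceq\bar R_i$. If $S=[s,t]$ starts at the first point of a leaf, then
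$$\bar B_t+\sum_{i=s}^{t-1}\bar R_i\preceq2A_S+\gamma I .$$

Assume inductively that the current dictionary is $1$-accurate on all such windows, so that $\widetilde A_S\preceq2A_S+\gamma I$. Apply Theorem 1 with $B_i=\sqrt{\delta_l}\,\bar B_i$ and $R_i=\sqrt{\delta_l}\,\bar R_i$. Here $\nu_i\le\sqrt{\delta_l}$, and therefore
$$\pm\sum_{i\in S}x_iv_iv_i^\top\preceq c_0\sqrt{\delta_l}\,\big(2A_S+\gamma I+\widetilde A_S\big)\preceq4c_0\sqrt{\delta_l}\,(A_S+\gamma I).$$
The errors of all stages add up to at most
$$\frac{4c_0}{\sqrt q}\sum_{l\ge1}2^{-l/2}\le\frac{10c_0}{\sqrt q}=\varepsilon\le1 .$$
This closes the induction and proves (a).

**Case (b).** Let $H=(A_{[n]}+\gamma I)^{-1/2}$. Assume inductively that the claimed inequality holds with $1$ in place of $\varepsilon$. Some box contains all the points, so $H\widetilde A_{[n]}H\preceq2I$. The family $(Hv_i)_i$ thus has variance at most $2\delta_l$.

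By Theorem 2, the errors of all stages add up to at most
$$70\cdot360^k\sqrt{2/q}\,\sum_{l\ge1}2^{-l/2}\le\frac{240\cdot360^k}{\sqrt q}=\varepsilon .\qquad∎$$

### C.3 Proof of Proposition 2

Represent an edge $\{a,b\}$ by the vector $(e_a+e_b)/\sqrt{2\Delta}$. Every graph of maximum degree at most $\Delta$ then gives an admissible sequence.

For part 1, take the complete graph on $\Delta+1$ vertices. Each column of the signed sum has $\Delta$ off-diagonal entries of absolute value $1/(2\Delta)$. Its norm is therefore at least $\sqrt\delta/2$.

For part 2, first let an adversary see each sign as it is chosen. We claim that, for all $a,b\ge0$, it can force a vertex whose incident edges are exactly $a$ positive edges or exactly $b$ negative edges. It does so with a forest on at most $2^{a+b}$ vertices, of maximum degree at most $\max\{a,b\}$.

If $ab=0$, one isolated vertex suffices. Otherwise, run the strategies for $(a-1,b)$ and $(a,b-1)$ on disjoint vertex sets. Either the goal has already been reached, or there is a vertex with exactly $a-1$ edges, all positive, and another with exactly $b-1$ edges, all negative. Joining these two vertices reaches the goal whichever sign is chosen. This proves the claim.

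With $a=b=\Delta$, the signed sum has a diagonal entry of absolute value $1/2$.

To obtain a fixed sequence, let the adversary guess each sign with a fresh fair coin instead of observing it. The forest has fewer than $4^\Delta$ edges. So all guesses are right with probability at least $2^{-4^\Delta}$, whatever happened before. Repeat the construction $2^{4^\Delta}$ times on disjoint vertex sets. Some repetition succeeds with probability at least $1-1/e>1/2$. Averaging over the coins gives one fixed sequence with the stated property. ∎
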